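# Multimodal Rewards Can Collapse pCN Diffusion Steering: Sharp Worst-Case Bias for a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual preconditioned Crank–Nicolson steering (RpCN) tilts each reverse transition of a diffusion model by the reward of the Tweedie estimate. It is designed to preserve diversity under multimodal rewards. We determine how biased it can be in a favorable setting: a standard Gaussian prior in $d$ dimensions, exact scores, ideal local mixing, a smooth tilt of logarithmic range $B$, and step sizes tending to zero. With one replica, the worst-case KL divergence from the target to the output is $\Theta(de^{2B})$ for $1\le B\le d$. It equals $(1+o(1))\,de^{2B}/8$ when $B\to\infty$ with $B=o(d)$. The unsteered model has error at most $B$. The lower bound uses a reward whose modes are thin concentric shells, and it extends to every parallel tempering ladder, with $e^{-B}$ replaced by an explicit average over the ladder. The upper bound follows from a heat kernel estimate with optimal leading constant and an error term linear in the dimension.

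## 1 Introduction

Test-time steering uses a pretrained diffusion model for $p$ to sample the reward-tilted distribution

$$\tilde p(x)\propto p(x)\exp(\beta R(x)).$$

Keller et al. [1] propose RpCN for this task. It runs pCN updates on the Gaussian residual of each reverse step and exchanges replicas along a temperature ladder. Since it never resamples, it is intended to avoid the loss of diversity seen in particle methods.

Their Theorem 4.1 assumes ideal local mixing and a bounded range $B=\beta(R_{\max}-R_{\min})$. It bounds the KL error by score errors and potential errors, summed over the steps. The potential used in practice is the exponentiated reward of the Tweedie estimate. Its error does not shrink when the schedule is refined, so the bound grows with the number of steps and leaves the true size of the bias open.

Local steering is known to be biased. Rohatgi et al. [2] show that perturbed or delayed value functions cause errors that grow with the horizon. Dandapanthula and Boffi [3] prove exponential covariance contraction for a sampled plug-in estimator with unbounded quadratic rewards. They also give a bounded reward for which gradient guidance has no effect. Porteous et al. [4] study the bias of posterior sampling through a Feynman–Kac representation. Zhu et al. [5] obtain guarantees uniform in the time grid by adding a whole-path Metropolis correction, with constants that depend on the dimension and on a Hessian bound. None of these results answers the following question:

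*If only the range of the reward is known, how large can the bias of Tweedie steering be, and can replica exchange remove it?*

### 1.1 Our Contribution

We work with the standard Gaussian prior, exact scores, ideal mixing and smooth rewards, in the limit of small steps.

- **Collapse.** We construct rewards whose targets converge to $\mathcal N(0,I)$, while the single-replica outputs approach $\mathcal N(0,I/\cosh^2B)$ (Section 3).
- **Every ladder.** For rewards in $[0,1]$, let $\kappa$ be the average of $e^{-\beta_k}$ over the ladder. The worst variance ratio in our family lies between $\kappa^2$ and $4\kappa^2/(1+\kappa^2)^2$. Every fixed ladder therefore has worst-case KL error at least linear in $d$ (Theorem 4.1).
- **Optimality.** For one replica, no smooth reward does asymptotically worse than our family as $B\to\infty$ with $B=o(d)$, however large its derivatives are (Theorem 4.2).

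The construction uses the classical slowdown of diffusion in a periodic potential [6, 7] and the corrector method [8]. The upper bound builds on the heat kernel arguments of Nash [9], Fabes and Stroock [10], and Norris and Stroock [11]. Those estimates contain dimension-dependent constants. We need the kernel at distance $\sqrt d$, where such constants decide the answer, and we know of no earlier estimate that gives the sharp order there.

## 2 Background

### 2.1 Diffusion Models with a Gaussian Prior

Write $\gamma_s$ for the density of $\mathcal N(0,sI)$. Let $x_0\sim\gamma_1$ on $\mathbb R^d$, with forward marginals $x_t=\alpha_tx_0+\sigma_t\xi$, where $\xi\sim\gamma_1$, $\alpha_0=1$ and $\sigma_0=0$. Put $v_t=\alpha_t^2/(\alpha_t^2+\sigma_t^2)$, so that

$$1=v_0>v_1>\dots>v_T>v_{T+1}:=0.$$

The Tweedie estimate $y_t=\mathbb E[x_0\mid x_t]$ is a multiple of $x_t$, and $y_0=x_0$. Under the exact reverse process, the estimates form a Gaussian martingale with covariances $v_tI$. They are thus a Brownian motion started at $0$ and observed at times $v_T,\dots,v_0$. We call $\max_t(v_t-v_{t+1})$ the *mesh* of the schedule.

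### 2.2 RpCN

Let $\mathcal R$ be the class of smooth functions $R:\mathbb R^d\to[0,1]$ whose derivatives of each order are bounded. No common bound is imposed. With this normalization $\beta=B>0$ and $\tilde p\propto\gamma_1e^{BR}$.

RpCN keeps $n=K+1$ replicas at inverse temperatures $0\le\beta_0\le\dots\le\beta_K=B$. Replica $k$ uses the potential $e^{\beta_kR(y_t)}$. An exchange moves a replica's mean and residual together, so we can regard it as permuting the temperatures among $n$ fixed lineages.

Consider a step of variance $\ell$ from parents $z^1,\dots,z^n$. Both the pCN updates and the exchanges are Metropolis moves for the law proportional to

$$\prod_{i=1}^n\gamma_\ell(y^i-z^i)\,e^{\beta_{k_i}R(y^i)},\tag{1}$$

where $(k_1,\dots,k_n)$ is a permutation of $(0,\dots,K)$. The output is the lineage that holds $\beta_K$ after the last step.

**Assumption 2.1 (Ideal sampler).** The prior is $\gamma_1$, the initial law and reverse kernels are exact, and every step draws exactly from (1).

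For $K=0$, the single replica has inverse temperature $B$. This is the sampler described by Assumption A.1 of [1] and analyzed in their theorem.

### 2.3 Diffusion in a Bounded Potential

Let $H$ be a smooth function on $\mathbb R^N$ that lies between positive constants and has bounded derivatives. The process

$$\mathrm dY_v=\nabla\log H(Y_v)\,\mathrm dv+\mathrm dW_v\tag{2}$$

has generator $L=\frac1{2w}\operatorname{div}(w\nabla)$, where $w=H^2$. By the Girsanov and Itô formulas, its transition density is $u_v(x,y)w(y)$, where

$$u_v(x,y)=\frac{\gamma_v(y-x)}{H(x)H(y)}\,\mathbb E\Big[e^{-\int_0^v\frac{\Delta H}{2H}(W_r)\,\mathrm dr}\,\Big|\,W_0=x,\ W_v=y\Big].\tag{3}$$

In particular, $u_v$ is symmetric. We use the weighted form of the Nash–Aronson estimates.

**Fact 2.2 ([9, 12, 13]).** If $c^{-1}\le w\le c$, then $u_v(0,y)\le Cv^{-N/2}e^{-|y|^2/(Cv)}$ with $C=C(N,c)$. Moreover, $u_v(0,\cdot)$ has a Hölder modulus of continuity depending only on $N$, $c$ and $v$.

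## 3 Shell Rewards: The Construction

### 3.1 The Small-Step Limit

Summing (1) over permutations shows that the population $Y=(y^1,\dots,y^n)$ is locally tilted by

$$H(Y)=\sum_{(k_1,\dots,k_n)}\ \prod_{i=1}^ne^{\beta_{k_i}R(y^i)}.\tag{4}$$

This symmetrization is familiar from infinite swapping [14]. Let $a_i(Y)$ be the fraction of the sum contributed by terms with $k_i=K$. Run (2) from $Y_0=0$ to time $1$ and select lineage $i$ with probability $a_i(Y_1)$. Denote the density of the selected point by $q_R$.

**Lemma 3.1.** *Under Assumption 2.1, fix $R\in\mathcal R$. As the mesh tends to zero, the output density $q$ converges to $q_R$ in total variation, and*

$$D_{\mathrm{KL}}(\tilde p\,\|\,q)\to\mathcal E(R):=D_{\mathrm{KL}}(\tilde p\,\|\,q_R).$$

For $K=0$, the drift in (2) is $B\nabla R$. Our single-replica results therefore also apply to continuous-time gradient guidance through the Tweedie estimate.

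### 3.2 Concentric Shells

A *profile* is a smooth, even, $1$-periodic function $r:\mathbb R\to[0,1]$. Its shell rewards are

$$R_\varepsilon(x)=r(|x|/\varepsilon)\in\mathcal R.$$

For small $\varepsilon$, tilting by $R_\varepsilon$ only moves mass onto nearby high-reward shells. The sampler, however, starts at the origin and must cross every low-reward shell on its way out. Its reversible weight is $H^2$, as for other locally informed proposals [15], so for one replica each barrier has height up to $2B$. Parallel layers would slow one coordinate. Concentric layers slow the radius, which contracts all $d$ coordinates at once.

## 4 Theoretical Analysis

Assumption 2.1 is in force throughout, and the proofs are in Appendix A. Define

$$\kappa=\frac1{K+1}\sum_{k=0}^Ke^{-\beta_k}\in(0,1),\qquad D_\kappa=\frac{4\kappa^2}{(1+\kappa^2)^2}<1.$$

For one replica, $D_\kappa=1/\cosh^2B$.

**Theorem 4.1 (Lower bound for every ladder).** *Fix $d\ge1$, $B>0$ and a ladder.*

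*(a) For each profile $r$ there is a number $D(r)$ such that, as $\varepsilon\to0$, the target of $R_\varepsilon$ converges weakly to $\mathcal N(0,I)$ and $q_{R_\varepsilon}$ converges weakly to $\mathcal N(0,D(r)I)$.*

*(b) We have $\kappa^2\le\inf_rD(r)\le D_\kappa$.*

*(c) Consequently,*

$$\sup_{R\in\mathcal R}\mathcal E(R)\ \ge\ \frac d2\Big(\frac1{D_\kappa}-1+\log D_\kappa\Big)\ \ge\ \frac{d(1-\kappa)^4}{8}.$$

**Theorem 4.2 (Upper bound for one replica).** *There is a universal constant $C$ such that, for $K=0$, $d\ge1$, $B\ge1$, every $R\in\mathcal R$ and every $x\in\mathbb R^d$,*

$$-\log q_R(x)\le\frac{e^{2B}}8\Big(|x|^2+Ce^{-B/7}\big(d+|x|^2\big)\Big).$$

*Moreover,*

$$\mathcal E(R)\le\big(1+Ce^{-B/7}\big)\frac{e^{2B}}8\big(\sqrt d+\sqrt{2B}\big)^2.$$

Since $\cosh^2B\sim e^{2B}/4$, the two theorems match.

**Corollary 4.3.** *For one replica, $\sup_{R\in\mathcal R}\mathcal E(R)=\Theta(de^{2B})$ uniformly over $1\le B\le d$. If $B\to\infty$ and $B/d\to0$, then*

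$$\sup_{R\in\mathcal R}\mathcal E(R)=(1+o(1))\,\frac{d\,e^{2B}}8.$$

**Remark 4.4.** Because $\tilde p\le e^B\gamma_1$, ignoring the reward costs at most $B$ in KL divergence. Rejection sampling is exact and uses at most $e^B$ unsteered trajectories on average, in every dimension. In contrast, $1-\kappa\ge(1-e^{-B})/n$ for every ladder. By Theorem 4.1(c), guaranteeing $\mathcal E(R)\le1$ on $\mathcal R$ requires $n\ge(1-e^{-B})(d/8)^{1/4}$ replicas.

## 5 Numerical Values

The synthetic and dynamical-system experiments in [1] use the ladder $\beta_k=B(k/K)^2$. As $K\to\infty$, its $\kappa$ tends to $\int_0^1e^{-Bx^2}\mathrm dx\le\sqrt{\pi/(4B)}$, so the limit of $D_\kappa$ is at most $\pi/B$. Adding replicas to this ladder cannot remove the collapse. Table 1 evaluates the formulas of Theorem 4.1 and involves no simulation.

| Replicas | $\kappa$ | Worst variance ratio, at most | Worst KL per dimension, at least |
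|---|---|---|---|
| 1 | $4.5\times10^{-5}$ | $8.3\times10^{-9}$ | $6.0\times10^{7}$ |
| 2 | 0.500 | 0.65 | 0.05 |
| 4 | 0.335 | 0.37 | 0.36 |
| 8 | 0.308 | 0.32 | 0.50 |
| $\to\infty$ | 0.280 | 0.28 | 0.69 |

Table 1: Bounds at $B=10$ for one replica and for the quadratic ladder.

## 6 Conclusion

For a Gaussian prior with exact scores and ideal mixing, a bounded multimodal reward can make single-replica Tweedie steering exponentially less accurate than no steering. We identified the worst-case small-step bias, including its leading constant, and gave a lower bound for every ladder.

Our results take the mesh to zero before $\varepsilon$. The full effect needs many steps, since the single-replica error is always at most $(T+2)B$. We do not treat a finite number of pCN updates. For several replicas, the converse $D(r)\ge\kappa^2$ covers only shell rewards, and a matching KL upper bound for all rewards remains open.

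## A Technical Proofs

### A.1 Proof of Lemma 3.1

Let $\ell_t=v_t-v_{t+1}$. Relative to Brownian motion on $\mathbb R^{nd}$ observed on the grid, the population chain has density

$$\prod_{t=0}^T\frac{H(W_{v_t})}{(\gamma_{\ell_t}*H)(W_{v_{t+1}})}=\frac{H(W_1)}{H(0)}\exp\Big(-\sum_{t=0}^T\log\frac{\gamma_{\ell_t}*H}{H}(W_{v_{t+1}})\Big).$$

Uniformly in space, $\log((\gamma_\ell*H)/H)=\ell\,\Delta H/(2H)+O(\ell^2)$. The sum is therefore bounded independently of the schedule, and it converges pathwise to the integral in (3).

Condition on $W_1$, multiply by $a_i$, integrate out the other lineages, and sum over $i$. Each $a_i$ is bounded below by a positive constant. Hence $q\to q_R$ pointwise, and $q/\gamma_1$ lies between positive constants independent of the schedule. Dominated convergence gives both claims. $\square$

### A.2 Proof of Theorem 4.1

**Step 1: the corrector.** Let $\rho_i=|y^i|$ and $b_i=(d-1)/(2\rho_i)$. When $d=1$, take $\rho_i=y^i$ and $b_i=0$ instead. For the reward $R_\varepsilon$, we have $H(Y)=\mathsf H(\rho/\varepsilon)$, where

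$$\mathsf H(\theta)=\sum_{(k_1,\dots,k_n)}\prod_ie^{\beta_{k_i}r(\theta_i)},\qquad\theta\in(\mathbb R/\mathbb Z)^n.$$

Put $U=\log\mathsf H$. The radii satisfy

$$\mathrm d\rho_i=\big(b_i+\varepsilon^{-1}\partial_iU(\rho/\varepsilon)\big)\mathrm dv+\mathrm dW^i$$

with independent scalar Brownian motions. Write $\langle\cdot\rangle$ for the average on the torus with density proportional to $\mathsf H^2$, and define

$$D=D(r)=\min_{\chi\text{ periodic}}\langle|e_1+\nabla\chi|^2\rangle.\tag{5}$$

The mean-zero minimizer $\chi$ is unique and smooth, and it solves $\frac12\Delta\chi+\nabla U\cdot\nabla\chi=-\partial_1U$. We record three averages:

$$\langle\partial_1\chi\rangle=D-1,\qquad\langle\chi\,\partial_1U\rangle=\frac{1-D}2,\qquad\langle\partial_j\chi\rangle=0\quad(j\ne1).\tag{6}$$

The first follows from $\langle(e_1+\nabla\chi)\cdot\nabla\chi\rangle=0$, and the second from integration by parts. For the third, $U$ is even in $\theta_j$, so uniqueness makes $\chi$ even in $\theta_j$.

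**Step 2: averaging.** Let $F$ be smooth and periodic with $\langle F\rangle=0$. Let $\psi$ be a fixed function with $|\psi|\le C(1+\sum_jb_j)$. We claim that, for each $v>0$,

$$\mathbb E\big[F(\rho_v/\varepsilon)\,\psi(Y_v)\big]\to0.\tag{7}$$

The expectation equals $\int(F\mathsf H^2)(\rho/\varepsilon)\,\psi(Y)\,u_v^\varepsilon(0,Y)\,\mathrm dY$. The periodic factor has Lebesgue mean zero. By polar coordinates and the Riemann–Lebesgue lemma, it converges weak-$*$ to zero in $L^\infty$.

The bounds on $H$ do not depend on $\varepsilon$, and each $b_j$ is locally integrable. Fact 2.2, the Arzelà–Ascoli theorem and dominated convergence therefore make $\{\psi u_v^\varepsilon\}$ precompact in $L^1$. This proves (7). Fact 2.2 also gives $\mathbb E\,b_j(Y_v)\le C/\sqrt v$, uniformly in $\varepsilon$.

**Step 3: the limit law.** Fix $\lambda>0$ and let

$$\Psi(v,|x|)=\mathbb E\exp\big(-\lambda|x+\sqrt{D(1-v)}\,\xi|^2\big),\qquad\xi\sim\gamma_1.$$

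This is a Gaussian function of the radius, with bounded derivatives. It satisfies $\partial_v\Psi=-D(\frac12\Psi''+b_1\Psi')$.

Apply Itô's formula to $\Psi(v,\rho_1)+\varepsilon\chi(\rho/\varepsilon)\Psi'(v,\rho_1)$. The terms of order $\varepsilon^{-1}$ cancel by the equation for $\chi$. The remaining drift is

$$\Big[\frac{1-D}2+\partial_1\chi+\chi\partial_1U\Big]\Psi''+\sum_j\big[(1-D)\mathbf 1_{j=1}+\partial_j\chi\big]b_j\Psi'+O\big(\varepsilon(1+b_1)\big).$$

Every bracket has average zero by (6). Step 2 and dominated convergence in $v$ give $\mathbb Ee^{-\lambda|Y_1^1|^2}\to\Psi(0,0)$. By symmetry, the same holds for every lineage.

The selection probabilities $a_i$ are smooth periodic functions of $\rho/\varepsilon$ that sum to one. Applying (7) to $a_i-\langle a_i\rangle$ shows that $\mathbb E_{q_{R_\varepsilon}}e^{-\lambda|x|^2}\to\Psi(0,0)$ as well. The output law is orthogonally invariant, so it converges weakly to $\mathcal N(0,DI)$.

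Finally, $e^{Br(|x|/\varepsilon)}$ converges weak-$*$ to a constant, so the target converges weakly to $\mathcal N(0,I)$. This proves (a).

**Step 4: upper bound on $\inf_r D(r)$.** Let $\mathsf H_k(\theta_{-i})$ be the sum defining $\mathsf H$ with lineage $i$ and temperature $k$ removed. It equals $1$ when $n=1$. Then

$$\mathsf H=\sum_ke^{\beta_kr(\theta_1)}\mathsf H_k(\theta_{-1}).$$

For $k<l$, replacing temperature $l$ by $k$ maps the terms of $\mathsf H_k$ bijectively to those of $\mathsf H_l$. Since $r\le1$, it multiplies each term by at least $e^{\beta_k-\beta_l}$. Thus $e^{\beta_k}\mathsf H_k$ is nondecreasing in $k$, while $e^{-\beta_k}$ is nonincreasing. Chebyshev's sum inequality gives

$$\sum_k\mathsf H_k\le\kappa\sum_ke^{\beta_k}\mathsf H_k.\tag{8}$$

In words, lowering one lineage's reward from $1$ to $0$ multiplies $\mathsf H$ by at most $\kappa$.

Let $m$ be the marginal density of $\theta_1$ under $\langle\cdot\rangle$. Restricting (5) to functions of $\theta_1$ gives $D\le(\int_0^1m^{-1})^{-1}$. Now let $r$ converge almost everywhere to the periodic indicator of $[-\frac14,\frac14]$. Then $m$ stays between positive constants and converges to a two-valued function. Write its values as $2p$ on the low-reward half and $2(1-p)$ on the other half. By (8), $p/(1-p)\le\kappa^2$. Hence

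$$\inf_rD(r)\le4p(1-p)\le D_\kappa.$$

**Step 5: lower bound on $D(r)$.** Put $\mathsf L_i=\sum_k\mathsf H_k(\theta_{-i})$. This function is at most $\mathsf H$ and does not depend on $\theta_i$. For any periodic $\chi$, Jensen's inequality in $\theta_1$ gives

$$\int\mathsf H^2|e_1+\nabla\chi|^2\ge\int\mathsf L_1^2(1+\partial_1\chi)^2\ge\int\mathsf L_1^2.$$

Expanding $\mathsf H$ according to which lineage holds temperature $k$ gives $e^{-\beta_k}\mathsf H\le\sum_i\mathsf H_k(\theta_{-i})$. Summing over $k$ yields $n\kappa\mathsf H\le\sum_i\mathsf L_i$. By the triangle inequality and symmetry, $\kappa\|\mathsf H\|_2\le\|\mathsf L_1\|_2$. Thus $D\ge\kappa^2$, which completes (b).

**Conclusion.** KL divergence is jointly lower semicontinuous under weak convergence, so

$$\liminf_{\varepsilon\to0}\mathcal E(R_\varepsilon)\ge\tfrac d2\big(D^{-1}-1+\log D\big).$$

The right side decreases on $(0,1]$, and (b) gives the first inequality in (c). The second follows from $D_\kappa^{-1}-1\ge(1-\kappa)^2$ and from $x-\log(1+x)\ge x^2/4$ on $[0,1]$. $\square$

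### A.3 Proof of Theorem 4.2

Notation in this subsection is local, and $C$ and $\lesssim$ involve only universal constants. Here $w=e^{2BR}\in[1,\Lambda]$ with $\Lambda=e^{2B}$. Set

$$\delta=e^{-B/6},\quad\tau=\frac{\delta^2}{16},\quad h=\frac{\delta^3}8,\quad S=\delta^4,\quad s=\delta^6,\quad\mathfrak e=\delta B^2\Lambda d.$$

Note that $\Lambda=\delta^{-12}$. Define the probability densities

$$\gamma^z=\gamma_s(\cdot-z),\qquad\nu^z=\frac{w\gamma^z}{Z_z},\qquad\mu^y=\int\nu^z\,\gamma_S(z-y)\,\mathrm dz,$$

where $Z_z=\int w\gamma^z\in[1,\Lambda]$. Steps 1–4 prove that, for all $x$ and $y$,

$$\mathbb E_{\mu^y}\big[-\log u_{1/2}(x,\cdot)\big]\le(1+C\delta)\cosh^2B\;|x-y|^2+C\mathfrak e.\tag{9}$$

By translation we may take $x=0$, and we write $u_v=u_v(0,\cdot)$. Let

$$f_v=\log(1+c/u_v)\ge0,\qquad c=\Lambda^{-2}\pi^{-d/2}.$$

By (3), $u_v/\gamma_v$ lies between positive constants and has bounded spatial derivatives. Thus $f_v$ and its derivatives grow at most polynomially. All weights below have Gaussian tails, which justifies the differentiations and integrations by parts. We use three facts.

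**(a)** If probability measures satisfy $P\le\Lambda P'$, Jensen's inequality gives $\mathbb E_PX\le\log(\Lambda\,\mathbb E_{P'}e^X)$. In particular,

$$\mathbb E_{\nu^z}|\cdot-z|^2\le4s\log(\Lambda2^{d/2})\lesssim sdB.$$

**(b)** By Cauchy–Schwarz and the Gaussian Poincaré inequality,

$$|\mathbb E_{\nu^z}f-\mathbb E_{\gamma^z}f|^2\le\frac\Lambda{Z_z}\,s\,\mathbb E_{\gamma^z}|\nabla f|^2\le\Lambda s\,\mathbb E_{\nu^z}|\nabla f|^2.$$

**(c)** The function $\Phi(u)=\log(1+c/u)$ satisfies $\Phi''\ge(\Phi')^2$. Since $\partial_vu=Lu$, it follows that $\partial_vf\le Lf-\frac12|\nabla f|^2$. For a time-independent weight $\psi>0$, put

$$G=\int w\psi f_v,\qquad I=\int w\psi|\nabla f_v|^2,\qquad J=\int w\frac{|\nabla\psi|^2}{\psi}.$$

Integration by parts gives

$$G'\le\tfrac12\sqrt{IJ}-\tfrac12I\le\tfrac14(J-I).$$

The functional $J$ is convex and homogeneous of degree one in $\psi$. By (a), the weight $\gamma^z/Z_z$ has $J\lesssim dB/s$.

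**Step 1: entropy and second moment.** This step is Nash's argument [9] with the constants tracked. The Euclidean logarithmic Sobolev inequality [16] states that

$$\int g^2\log g^2\le\frac d2\log\Big(\frac2{\pi ed}\|\nabla g\|_2^2\Big)\qquad\text{when }\|g\|_2=1.$$

With Jensen's inequality, it yields $\|\nabla g\|_2^2\ge d\,\|g\|_2^{2+4/d}\|g\|_1^{-4/d}$.

Let $N(v)=\int wu_v^2$. Since $\|u_v\|_1\le1$, we obtain $N'=-\int w|\nabla u_v|^2\le-d(N/\Lambda)^{1+2/d}$. Hence $N\le\Lambda^{1+d/2}v^{-d/2}$. Jensen's inequality then gives

$$Q(v):=-\int wu_v\log u_v-\frac d2\log v+3dB\ \ge\ 0.$$

Put $F(v)=\int w|\nabla u_v|^2/u_v$ and $M(v)^2=\int|y|^2wu_v$. Differentiation gives $F=2Q'+d/v$ and $(M^2)'\le M\sqrt F$. Therefore

$$M'\le\tfrac12\sqrt F\le\tfrac14\Big(F\sqrt{v/d}+\sqrt{d/v}\Big)=\tfrac12Q'\sqrt{v/d}+\tfrac12\sqrt{d/v}.$$

Integrating by parts and using $Q\ge0$ shows that $m:=M/\sqrt{dv}\le1+Q/(2d)$. Gaussians maximize entropy at a given second moment, and $\log w\le2B$, so

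$$Q\le\tfrac d2\log(2\pi em^2)+5dB.$$

Together these imply $m\lesssim B$ and $Q\lesssim dB$. In particular, $\int_\tau^{2\tau}F\lesssim dB$. We can thus choose $v_*\in[\tau,2\tau]$ with

$$F(v_*)\lesssim dB/\delta^2,\qquad M(v_*)^2\lesssim\delta^2B^2d.$$

For $a\ge0$ and $b\ge1$, we have $\log(1+ab)\le a+\log b$. Hence $f_{v_*}(y)\le ce^{-|y|^2}/u_{v_*}(y)+|y|^2$. Applying (c) with $\psi=u_{v_*}$ gives, for $v\in[v_*,v_*+h]$,

$$\int wu_{v_*}f_v\le\Lambda^{-1}+M(v_*)^2+\tfrac14hF(v_*)\lesssim\delta B^2d.\tag{10}$$

**Step 2: localization.** Draw a point from $wu_{v_*}$ and observe it with added $\mathcal N(0,sI)$ noise. Given the observation $z_0$, its conditional density is $w\omega/Z_\omega$. Here $\omega\propto u_{v_*}\gamma^{z_0}$ is a probability density and $Z_\omega=\int w\omega\le\Lambda$. In particular, $\omega$ is at most $Z_\omega$ times the conditional density.

Apply Markov's inequality, with failure probability $1/5$ each, to $|z_0|^2$ and to the conditional expectations of the three integrands below. By Step 1, some $z_0$ satisfies $|z_0|^2\lesssim\delta^2B^2d$ and

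$$\mathbb E_\omega|\nabla\log u_{v_*}|^2\lesssim\frac{Z_\omega dB}{\delta^2},\qquad\mathbb E_\omega e^{|\cdot-z_0|^2/(4s)}\le5\Lambda2^{d/2},\qquad\frac1h\int_{v_*}^{v_*+h}\mathbb E_\omega f_v\,\mathrm dv\lesssim\mathfrak e.\tag{11}$$

**Step 3: from $\omega$ to the Gaussian weights.** Fix $z$. Take independent $X\sim\omega$ and $\xi\sim\gamma_s$, and define

$$X_\theta=z_0+(X-z_0)\cos\theta+\xi\sin\theta+\frac{2\theta}\pi(z-z_0),\qquad0\le\theta\le\frac\pi2.$$

Then $X_0\sim\omega$ and $X_{\pi/2}\sim\gamma^z$. With $\varrho^2=|X-z_0|^2+|\xi|^2$, the path has speed at most $\varrho+|z-z_0|$.

Independently, let $\Theta$ be $0$, $\pi/2$, or uniform on $[0,\pi/2]$, each with probability $1/3$. Let $\bar\omega$ be the density of $X_\Theta$, and put

$$Z=\int w\bar\omega,\qquad A=w(X_\Theta)/Z.$$

We have $\max(1,Z_\omega/3)\le Z\le\Lambda$, $\mathbb EA=1$ and $A\le\Lambda/Z$. By (a) and (11), both $\mathbb E\varrho^2$ and $\mathbb E[A\varrho^2]$ are $\lesssim sdB$.

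We apply (c) to $\psi=\bar\omega/Z+\gamma^z/Z_z$, for which

$$G=\mathbb E[Af(X_\Theta)]+\mathbb E_{\nu^z}f.$$

*Bound on $J$.* The score $\nabla\log\bar\omega(X_\Theta)$ is the conditional expectation, given $X_\Theta$, of $\cos\Theta\,\nabla\log\omega(X)-\sin\Theta\,\xi/s$. This vector has norm at most $|\nabla\log u_{v_*}(X)|+\varrho/s$. Conditional Jensen and (11) give

$$J\lesssim\frac\Lambda Z\cdot\frac{Z_\omega dB}{\delta^2}+\frac{dB}s\lesssim\frac{\Lambda dB}{\delta^2}.$$

Thus $hJ\lesssim\mathfrak e$.

*Bound on $G$.* Since $w\ge1$, we have $\mathbb E|\nabla f(X_\Theta)|^2\le ZI$. Hence $\mathbb E_{\gamma^z}|\nabla f|^2\le3ZI$, and $\Gamma=\int_0^{\pi/2}|\nabla f(X_\theta)|\,\mathrm d\theta$ satisfies $\mathbb E\Gamma^2\le8ZI$. The oscillation of $f$ along the path is at most $(\varrho+|z-z_0|)\Gamma$.

Put $P=\Lambda(sdB+|z-z_0|^2)$. Each of the following differences is $\lesssim\sqrt{PI}$:

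- $\mathbb E[Af(X_\Theta)]-\mathbb E[Af(X_{\pi/2})]$, by Cauchy–Schwarz and $A^2\le\Lambda A/Z$;
- $\mathbb E[Af(X_{\pi/2})]-\mathbb E_{\gamma^z}f$, by $\mathbb EA^2\le\Lambda/Z$ and $\operatorname{Var}_{\gamma^z}f\le3sZI$;
- $\mathbb E_{\nu^z}f-\mathbb E_{\gamma^z}f$, by (b);
- $\mathbb E_{\gamma^z}f-\mathbb E_\omega f$, by Cauchy–Schwarz and $Z\le\Lambda$.

Therefore $G\le2\mathbb E_\omega f+C\sqrt{PI}$. With $r=v-v_*$, fact (c) gives

$$(r^2G)'\le4r\,\mathbb E_\omega f_v+2Cr\sqrt{PI}-\tfrac14r^2I+\tfrac14r^2J\le4r\,\mathbb E_\omega f_v+4C^2P+\tfrac14r^2J.$$

Integrate over $r\in[0,h]$ and use (11). Since $f\ge0$, at time $\bar v=v_*+h\le\delta/4$ we obtain

$$\mathbb E_{\nu^z}f_{\bar v}\le G\lesssim\mathfrak e+P/h.$$

Averaging over $z\sim\mathcal N(z_0,SI)$ and using $S/h=8\delta$ yields

$$\mathbb E_{\mu^{z_0}}f_{\bar v}\lesssim\mathfrak e.\tag{12}$$

**Step 4: translation with the sharp constant.** Move $y(v)$ from $z_0$ at time $\bar v$ to $y$ at time $1/2$, with constant velocity $b$. Define $G$, $I$ and $J$ with the weight $\mu^{y(v)}/w$. Convexity gives $J\lesssim dB/s$. The motion of the weight adds to the bound in (c) the term

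$$\int\gamma_S(z-y(v))\,\frac{b\cdot(z-y(v))}S\;\mathbb E_{\nu^z}f\,\mathrm dz.$$

By (b) and Cauchy–Schwarz, replacing $\nu^z$ by $\gamma^z$ changes this term by at most

$$|b|\sqrt{\Lambda sI/S}\le2\delta\cosh B\,|b|\sqrt I.$$

After the replacement, integration by parts in $z$ turns the term into the average of $\mathbb E_{\gamma^z}[b\cdot\nabla f]$. Since $w+\Lambda/w\le1+\Lambda$, we have the Kantorovich bound

$$\mathbb E_{\gamma^z}[w]\;\mathbb E_{\gamma^z}[1/w]\le\frac{(1+\Lambda)^2}{4\Lambda}=\cosh^2B.$$

By Cauchy–Schwarz, $\mathbb E_{\gamma^z}|\nabla f|\le\cosh B\,(\mathbb E_{\nu^z}|\nabla f|^2)^{1/2}$. Collecting terms and maximizing over $\sqrt I$ gives

$$G'\le\Big((1+2\delta)\cosh B\,|b|+\tfrac12\sqrt J\Big)\sqrt I-\tfrac12I\le\tfrac12(1+C\delta)\cosh^2B\,|b|^2+\frac{CJ}\delta.$$

Here $J/\delta\lesssim dB\delta^{-7}\le\mathfrak e$. Integrating from (12), we obtain

$$\mathbb E_{\mu^y}f_{1/2}\le(1+C\delta)\cosh^2B\,|y-z_0|^2+C\mathfrak e.$$

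Now $|y-z_0|^2\le(1+\delta)|y|^2+2|z_0|^2/\delta$, and $\Lambda|z_0|^2/\delta\lesssim\mathfrak e$. Also $-\log u\le f+\log(1/c)$ with $\log(1/c)\lesssim\mathfrak e$. This proves (9).

**Conclusion.** As in [10], we join the estimates from both endpoints. Let $\psi=\mu^{x/2}/w$. Since $Z_z\ge1$, we have $\psi\le S^{-d/2}$, so $\log\psi\lesssim\mathfrak e$. Symmetry, the Chapman–Kolmogorov equation and Jensen's inequality give

$$-\log u_1(0,x)\le\mathbb E_{\mu^{x/2}}\big[-\log u_{1/2}(0,\cdot)-\log u_{1/2}(x,\cdot)+\log\psi\big]\le\tfrac12(1+C\delta)\cosh^2B\,|x|^2+C\mathfrak e.$$

The pointwise claim follows because $q_R=w\,u_1(0,\cdot)\ge u_1(0,\cdot)$, $\cosh^2B=\frac14e^{2B}(1+e^{-2B})^2$ and $\delta B^2\lesssim e^{-B/7}$.

Finally, $\tilde p\le e^B\gamma_1$ implies both $\log\tilde p\le B$ and $D_{\mathrm{KL}}(\tilde p\,\|\,\gamma_1)\le B$. Talagrand's inequality $W_2^2(\tilde p,\gamma_1)\le2D_{\mathrm{KL}}(\tilde p\,\|\,\gamma_1)$ [16] then gives $\mathbb E_{\tilde p}|x|^2\le(\sqrt d+\sqrt{2B})^2$. Inserting the pointwise bound into $\mathcal E(R)\le B+\mathbb E_{\tilde p}[-\log q_R]$ and enlarging $C$ proves the second claim. $\square$
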